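# Approximation schemes for tensor and coupled factorizations with non-Gaussian losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a low-rank tensor under a loss other than least squares is a nonconvex problem whose published approximation factors grow with the rank. Even less is known when several arrays share their factors and carry different losses. We consider fully observed models with $N$ entries whose predictions are affine in each of a fixed number of factor matrices with $k$ columns. We give an algorithm that converges linearly, from any initial point, to within a factor $1+\varepsilon$ of the global optimum, without increasing $k$. For power losses with a fixed number of different exponents, an iteration takes $2^{\mathrm{poly}(k/\varepsilon)}N^{1+o(1)}$ operations. For general losses whose growth lies between two powers, which may differ from one feature to the next, it takes $N^{\mathrm{poly}(k/\varepsilon)}$ operations. In the latter setting, we show that the exponent of $N$ must grow with $k$ under Gap-ETH. In particular, we obtain approximation schemes for CP, Tucker, tensor train and tensor ring fitting under the Huber loss, the quantile loss, and the entrywise $\ell_p$ loss for every $0<p<\infty$.

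## 1 Introduction

Latent factor models explain arrays of observations through a few numbers per sample, feature or time step. They include tensor decompositions, generalized low-rank models (Udell et al., 2016), and coupled factorizations, in which several arrays share some factors (Singh and Gordon, 2008; Acar et al., 2011). With independent noise, maximum likelihood estimation minimizes a sum of entrywise losses. These losses are not quadratic when the noise is heavy-tailed or skewed, and not identical when the data come from different sources. The usual solvers update one factor at a time and offer no worst-case approximation guarantee.

Global guarantees have mostly been studied for one matrix and one loss. After the first approximation algorithms for the $\ell_1$ loss (Song et al., 2017), Ban et al. (2019) obtained a factor $1+\varepsilon$ in time $N^{\mathrm{poly}(k/\varepsilon)}$ for $\ell_p$ with $0<p<2$. Anderson et al. (2026) did the same for even $p$. Mahankali and Woodruff (2021) reached fixed-parameter time for $1\le p<2$ with output rank $3k$. Song et al. (2019b) asked which other losses admit efficient approximation. For the Huber loss, the best published factor is $O(k)$, with a rank larger by a logarithmic factor (Woodruff and Yasuda, 2023; Bhaskara et al., 2023).

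For tensors of order three or more, approximation schemes exist for the squared loss (Song et al., 2019a; Mahankali et al., 2024). For the $\ell_1$ loss, the factors of Song et al. (2019a) grow polynomially with $k$. To our knowledge, it has remained open whether real tensors admit an approximation scheme under any of the non-quadratic losses above. The same is true of coupled models and of models with one loss per feature.

A matrix scheme does not answer these questions by itself. Applying it to each unfolding of a tensor loses a constant factor per mode. Moreover, the optimum need not be attained, so the factors cannot be confined to a bounded set. Finally, when the losses differ, no single normalization of a factor suits all the arrays that contain it.

We make three contributions. First, we give a polynomial-time approximation scheme for every fully observed multiaffine model with a fixed number of factors, under general and unequal losses (Theorem 1). Second, we make it fixed-parameter and almost linear in $N$ for power losses, even if the arrays have different exponents (Theorem 2). Third, we rule out fixed-parameter time in the general setting under Gap-ETH (Theorem 6).

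Several ingredients come from earlier work. Enumerating the unknowns attached to a small random sample is the method of Arora et al. (1999) for dense problems, and Cohen-Addad et al. (2024) brought such methods to $\ell_0$ matrix approximation. Anderson et al. (2026) turn additive into relative error by searching around a warm start in well-conditioned coordinates. Jambulapati et al. (2024) treat non-homogeneous losses one scale at a time. Song et al. (2019a) finish tensor problems with a polynomial system solver. The multiaffine formulation with unequal exponents, and its linearization one block at a time, are as in Brouillon et al. (2024). The new steps are Propositions 4 and 5, which update one factor without knowing the others, across all scales at once.

Section 2 defines the problem and Section 3 gives the algorithm. Sections 4 and 5 construct the block updates for general and power losses. Section 6 proves the lower bound, Section 7 treats applications, and Section 8 concludes.

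### 1.1 Preliminaries and notations

Vectors are rows unless they are columns of a matrix. The Euclidean and spectral norms are written $\|\cdot\|$, the unit ball is $\mathbb B$, and $\mathrm{col}(U)$ is the column space of $U$. The parameters $q,\kappa\ge1$, $m$ and $r$ introduced below are constants. The symbols $C$, $O(\cdot)$ and $\mathrm{poly}(\cdot)$ depend only on them, and $a\lesssim b$ means $a\le \mathrm{poly}(k)\,b$.

**Definition 1 (Loss).** A *loss* is a continuous, unbounded function $g:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$ and satisfies
$$g(x)\le g(\lambda x)\le\lambda^q g(x),\qquad g(-x)\le\kappa\, g(x)$$
for all $x$ and all $\lambda\ge1$. It is *steep* if also $g(\lambda x)\ge\lambda^{1/q}g(x)$. It is a *power loss* of exponent $p\in[1/q,q]$ if $g(\lambda x)=\lambda^pg(x)$. We write $\bar g(x)=\max(g(x),g(-x))$.

**Example 2.** The function $|x|^p$ and the quantile loss are power losses. The Huber loss is steep but is not a power loss.

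When each entry of an array $X$ carries a loss, $\mathrm{cost}(X)$ is the sum of the losses of its entries. We count operations on real numbers. These are arithmetic, comparisons, real powers, real roots of univariate polynomials, random draws, evaluating a loss, and solving $\bar g(x)=y$. We do not analyze bit complexity. Two standard results are used.

**(F1)** (Basu et al., 1996.) A formula over the reals with $v$ variables, $O(1)$ quantifier blocks and $\mathrm{poly}(v)$ polynomials of constant degree can be made quantifier-free in $2^{\mathrm{poly}(v)}$ operations. For $s$ polynomials of degree at most $\delta$ in $v$ variables, one point in each realizable sign pattern can be found in $(2s\delta)^{O(v)}$ operations.

**(F2)** (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14.) Consider a class of functions with values in $[-B,B]$ and pseudo-dimension $v$. The largest deviation between their means and their averages over $s$ independent samples has expectation $O(B\sqrt{v/s})$.

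**Lemma 1.** *For $\gamma\in(0,1]$, every loss satisfies*
$$|g(x+y)-g(x)|\le\gamma g(x)+C\gamma^{-q}g(y).\tag{1}$$
*Moreover, for vectors $b_1,\dots,b_d$,*
$$\mathrm{cost}\Big(\sum_a x_ab_a\Big)\le\kappa\max(1,\|x\|_1)^q\sum_a\mathrm{cost}(b_a).\tag{2}$$
*For steep losses and $\|x\|_1\le1$, the right-hand side of (2) can be multiplied by $\|x\|_1^{1/q}$.*

*Proof.* Let $\delta=\gamma/(2q)$. If $|y|\le\delta|x|$, then $g(x+y)$ lies between $(1-\delta)^qg(x)$ and $(1+\delta)^qg(x)$. Otherwise, both $g(x)$ and $g(x+y)$ are at most $\kappa(1+1/\delta)^qg(y)$. This proves (1). The other claims follow from $|\sum_ax_ab_{aj}|\le\|x\|_1\max_a|b_{aj}|$. ∎

The next lemma adapts the exchange argument of Awerbuch and Kleinberg (2008).

**Lemma 2.** *Let the coordinates of $\mathbb R^n$ carry steep losses. For any subspace of dimension $d$, one can compute in $2^{\mathrm{poly}(d)}n\log(2n)$ operations a basis with $\mathrm{cost}(b_a)\le1$ such that $\mathrm{cost}(\sum_ax_ab_a)\le1$ implies $\|x\|_\infty\le C$.*

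*Proof.* Rescale the coordinates so that $\bar g_j(1)=1/n$, and start from an orthonormal basis. Its vectors have cost at most $1$. Fix a $\zeta$-net, in the $\ell_1$ norm, of the boundary of $[-2,2]^d$. While some net point $x$ has $\mathrm{cost}(\sum_ax_ab_a)\le1$, substitute this vector for a $b_a$ with $|x_a|=2$.

Each exchange doubles the volume spanned by the basis. Vectors of cost at most $1$ have norm at most $\sqrt n(\kappa n)^q$, so there are $O(d\log 2n)$ exchanges. At the end, Lemma 1 with a suitable $\zeta=1/\mathrm{poly}(d)$ shows that every boundary point has cost at least $1/4$. Steepness gives the claim. ∎

For power losses with a common exponent $p$, homogeneity shows that $\mathrm{cost}(\sum_ax_ab_a)$ and $\|x\|^p$ then agree up to a factor $\mathrm{poly}(d)$.

## 2 Problem statement

The unknown is a tuple $Z=(Z_1,\dots,Z_m)$ of *blocks* $Z_\ell\in\mathbb R^{n_\ell\times k}$, whose rows are denoted by $z^\ell_i$. The data consist of any number of *relations*. Relation $h$ has a scope $S_h\subseteq\{1,\dots,m\}$ and a fully observed array $A_h$, indexed by $\mathbf i=(i_\ell)_{\ell\in S_h}$. It also has a known function $f_h$ that is affine in each of its $|S_h|$ vector arguments. Every block appears in some scope, and $N\ge2$ is the total number of entries. The objective is
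$$G(Z)=\sum_h\sum_{\mathbf i}g_{h,\mathbf i}\Big(A_h(\mathbf i)-f_h\big((z^\ell_{i_\ell})_{\ell\in S_h}\big)\Big),\qquad \mathrm{OPT}=\inf_ZG(Z).\tag{3}$$
We study it under either of two assumptions.

**Assumption 1.** The loss $g_{h,\mathbf i}$ depends only on $h$ and, if $m\in S_h$, on $i_m$. A number $\Gamma\ge2$ is given such that all losses satisfy $g(\Gamma x)\ge Ng(x)$.

**Assumption 2.** The loss $g_{h,\mathbf i}$ depends only on $h$ and is a power loss. At most $r$ different exponents occur.

Assumption 1 implies $N\le\Gamma^q$, and for steep losses one can take $\Gamma=N^q$. If the loss could depend on all indices, (3) would contain weighted low-rank approximation with arbitrary weights, which we do not address.

**Example 3 (Tensor formats).** CP fitting has one relation with $f=\sum_{a=1}^k\prod_\ell z^\ell(a)$. For tensor trains and rings, each $z_i^\ell$ is read as a matrix, and $f$ is an entry or the trace of the product. For the Tucker format, the core is one more block with a single row. In each case, $k$ is polynomial in the ranks.

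**Example 4 (Coupled factorization).** A tensor with CP factors $Z_1,Z_2,Z_3$ is observed with Laplace noise, and a matrix $Z_1Z_4^\top$ is observed with Gaussian noise. The negative log-likelihood satisfies Assumption 2 with $r=2$.

**Example 5 (Generalized low-rank models).** A data matrix is fitted by $Z_1Z_2^\top$, possibly with offsets, and each column has its own loss. This is the situation of Assumption 1 with $m=2$.

## 3 Block refinement algorithm

Call the blocks $1,\dots,m-1$ *listed* under Assumption 1, and all blocks listed under Assumption 2. For a listed block $\ell$, arrange the current residuals of all relations containing it in a matrix $R_\ell$ with one row per index $i_\ell$. The loss of an entry of $R_\ell$ depends only on its column.

Let $U=[\mathbf 1,Z_\ell]$. Since each $f_h$ is affine in block $\ell$, the corresponding residual matrix of any other point $Z^*$ has the form
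$$R_\ell-UH-Z_\ell^*W,\tag{4}$$
where $H$ and $W$ do not depend on $Z^*_\ell$. We increase $k$ by one and pad with zeros, so that $U$ and $Z_\ell^*$ both have $k$ columns. The algorithm has to update block $\ell$ without knowing $H$ and $W$.

**Definition 6 (List).** Let $R\in\mathbb R^{n\times n'}$ carry one loss per column, with $nn'\le N$ and $\mathrm{cost}(R)\le1$. Let $U\in\mathbb R^{n\times k}$. An *$\varepsilon$-list* for $(R,U)$ is a random family of subspaces of $\mathbb R^n$ of dimension $\mathrm{poly}(k)$ with the following property. Fix any $H,W,Z^*$ with $\mathrm{cost}(R-UH-Z^*W)\le3$. With probability at least $1-\varepsilon$, some subspace contains the columns of a matrix $Z$ such that
$$\mathrm{cost}(R-UH-ZW)\le\mathrm{cost}(R-UH-Z^*W)+\varepsilon .$$

> **Algorithm 1.** *Require:* $\varepsilon\in(0,1)$, $T\ge1$, $Z_{\rm init}$.
>
> Set $Z\leftarrow Z_{\rm init}$ and $\delta\leftarrow\varepsilon/(4m+8)$. Repeat $T+7$ times, or until $G(Z)=0$:
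>
> 1. For this iteration only, divide all losses by $G(Z)$.
> 2. For each listed block $\ell$, independently draw a $\delta$-list for $(R_\ell,[\mathbf 1,Z_\ell])$.
> 3. For each choice of one subspace per list, run Proposition 3 with accuracy $\delta$.
> 4. Replace $Z$ by the best point found, if it improves $G$.

Step 2 reduces each listed block to $\mathrm{poly}(k)$ unknowns, and step 3 optimizes over all remaining unknowns jointly.

**Theorem 1 (General losses).** *Under Assumption 1, Algorithm 1 uses $T\,\Gamma^{\mathrm{poly}(k/\varepsilon)}$ operations. With probability at least $0.99$, its output satisfies*
$$G(Z)\le(1+\varepsilon)\,\mathrm{OPT}+2^{-T}G(Z_{\rm init}).\tag{5}$$

**Theorem 2 (Power losses).** *Under Assumption 2, the same guarantee holds with $T\,2^{\mathrm{poly}(k/\varepsilon)}N^{1+o(1)}$ operations.*

*Proof of both theorems.* The operation counts follow from Propositions 3, 4 and 5 below, because $m$ is constant.

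Consider one iteration, normalized so that $G(Z)=1$. Fix $Z^*$ with $G(Z^*)\le\min(1,\mathrm{OPT}+\delta)$. We modify the listed blocks of $Z^*$ one after another. When block $\ell$ is reached, the matrices $H,W$ in (4) depend only on the earlier lists, so they are independent of list $\ell$. Except with probability $\delta$, we can therefore move block $\ell$ into a subspace of its list while increasing $G$ by at most $\delta$. The objective stays below $3$ throughout.

By Proposition 3, step 3 then finds a point of value at most $\mathrm{OPT}+(m+2)\delta$. Undoing the normalization, the next iterate $Z^+$ satisfies
$$G(Z^+)\le\mathrm{OPT}+\tfrac\varepsilon4\,G(Z)$$
with probability at least $3/4$.

Let $e=(G(Z)-\mathrm{OPT}/(1-\varepsilon/4))_+$. A successful iteration divides $e$ by at least $4$, and no iteration increases it. Each iteration therefore at least halves its expectation, and Markov's inequality gives (5). ∎

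Step 3 discretizes the predictions and leaves the factors continuous. For this reason it needs no bound on the factors.

**Proposition 3 (Reduced problem).** *Let $G(Z)=1$, and let a subspace of dimension $\mathrm{poly}(k)$ be given for each listed block. Suppose that $G(Z')\le3$ and that the listed blocks of $Z'$ have their columns in these subspaces. Without knowing $Z'$, one can compute a point of value at most $G(Z')+\varepsilon$. This takes $\Gamma^{\mathrm{poly}(k/\varepsilon)}$ operations under Assumption 1, and $2^{\mathrm{poly}(k/\varepsilon)}N\log N$ under Assumption 2.*

*Proof.* Let $\vartheta$ collect the $\mathrm{poly}(k)$ coordinates of the listed blocks in the given subspaces. Split the entries into parts. Part $0$ contains those that involve only listed blocks. Under Assumption 1, part $i\ge1$ contains those that involve the row $z=z_i^m$. Under Assumption 2 there is only part $0$.

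On part $i$, the change of the predictions relative to $Z$ is a polynomial map $\Delta_i(\vartheta,z)$ of degree at most $m$. It has $\mathrm{poly}(k)$ monomials, so its values lie in a known space of dimension at most $d=\mathrm{poly}(k)$. By (1), its value $\Delta_i'$ at $Z'$ has cost $O(1)$.

Let $\eta=\varepsilon^{q+1}/C$. We choose a basis of each space with two properties: the coordinates of $\Delta'_i$ are bounded by a known $\rho$, and vectors with coordinates in $[-2,2]$ have cost at most $\eta_i$, where $\sum_i\eta_i\le\eta$.

- Under Assumption 1, rescale the entries so that $\bar g(1)=\eta/N$, and divide an orthonormal basis by $2\sqrt d$. Since $\bar g(\Gamma^a)\ge\eta2^{a-1}$ for integers $a\ge1$, we can take $\rho=2\sqrt d\,\Gamma^{O(\log(1/\eta))}$.
- Under Assumption 2, divide the basis of Lemma 2 by $\mathrm{poly}(k/\varepsilon)$. Then $\rho=\mathrm{poly}(k/\varepsilon)$.

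For each integer vector $y$ with $\|y\|_\infty\le\rho$, let $\Omega_{iy}$ be the set of $\vartheta$ for which some $z$ brings every coordinate of $\Delta_i(\vartheta,z)$ within $1$ of $y$. Using (F1), eliminate $z$ from each description and compute a point in each sign pattern of all the resulting polynomials. For each such $\vartheta$ and each $i$, compute a witness $z$ for every set $\Omega_{iy}\ni\vartheta$ and keep the one of least cost. This takes the stated number of operations.

One of the points $\vartheta$ belongs to the same sets $\Omega_{iy}$ as the parameter of $Z'$. For this point, every part has a witness whose coordinates are within $2$ of those of $\Delta'_i$. By (1) with $\gamma=\varepsilon/6$, the resulting value is at most $G(Z')+3\gamma+O(\gamma^{-q}\eta)\le G(Z')+\varepsilon$. ∎

## 4 Block update for general losses

We first treat rows whose costs have a common scale. The next lemma describes all their objective functions by a short string, which can be enumerated.

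**Lemma 3 (Surrogates).** *For $d,\Lambda\ge1$ and $\varepsilon\in(0,1)$, there is $\eta=1/\mathrm{poly}(d\Lambda/\varepsilon)$ with the following property. Let $\rho\ge2$, rows $R_i$ with $\mathrm{cost}(R_i)\le1$, and probability weights $\omega_i$ be given. One can draw $\rho^{\mathrm{poly}(d\Lambda/\varepsilon)}$ families $(\hat F_i)_i$ of functions on $\mathbb B\subset\mathbb R^d$, each function evaluable in $\mathrm{poly}(d\Lambda/\varepsilon)$ operations, such that the following holds. If a fixed matrix $L$ satisfies*
$$\mathrm{cost}(xL)\le\Lambda\ \text{ on }\mathbb B,\qquad\mathrm{cost}(xL)\le\eta\ \text{ on }\rho^{-1}\mathbb B,\tag{6}$$
*then the functions $F_i(x)=\mathrm{cost}(R_i-xL)$ satisfy*
$$\mathbb E\,\min_{(\hat F_i)}\sum_i\omega_i\sup_{x\in\mathbb B}|\hat F_i(x)-F_i(x)|\le\varepsilon.\tag{7}$$
*Moreover, $|F_i(x)-F_i(x')|\le\varepsilon$ for all $x,x'\in\mathbb B$ with $\|x-x'\|\le1/\rho$.*

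*Proof.* Set
$$\Lambda'=\kappa d^{q/2+1}\Lambda,\quad\gamma=\frac{\varepsilon}{C\Lambda'},\quad\beta=\gamma^{q+1},\quad\eta=\frac{\beta^2}{\Lambda'},\quad B=\frac{C\Lambda'}{\gamma^q\beta}.$$
Choose a probability vector $\nu$ on the columns with $\nu_j\ge\sum_i\omega_ig_j(R_{ij})$, and choose $\theta_j\ge0$ with $\bar g_j(\theta_j)=\beta\nu_j$. Let $\mathcal G=(\gamma/\sqrt d)\mathbb Z^d\cap\rho\mathbb B$. Draw $s=\lceil CdB^2/\varepsilon^2\rceil$ independent columns $j_1,\dots,j_s$ from $\nu$. Each choice of $v_1,v_1',\dots,v_s,v'_s\in\mathcal G$ defines the family
$$\hat F_i(x)=\mathrm{cost}(R_i)+\frac1s\sum_{a=1}^s\left[\frac{g_{j_a}(R_{ij_a}-\theta_{j_a}v_a\!\cdot x)-g_{j_a}(R_{ij_a})}{\nu_{j_a}}\right]_B+\frac{2\Lambda'}s\sum_{a=1}^s\mathbf 1\{v'_a\!\cdot x>1\},\tag{8}$$
where $[\cdot]_B$ clips to $[-B,B]$. The number of families is as stated.

Let $w_j$ be the columns of $L$. Applying (6) on the coordinate axes gives
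$$\sum_j\bar g_j(\|w_j\|)\le\Lambda',\qquad\sum_j\bar g_j(\|w_j\|/\rho)\le\beta^2.\tag{9}$$
By (1), $F_i=O(\Lambda')$ on $\mathbb B$. A second use of (1), together with (6), gives the last claim of the lemma.

Call column $j$ *light* if $\bar g_j(\|w_j\|)\le\Lambda'\nu_j/\beta$ and $\bar g_j(\|w_j\|/\rho)<\beta\nu_j$, and *heavy* otherwise. By (9), the heavy columns have $\nu$-mass at most $2\beta$. We match the two kinds of terms in $F_i(x)-\mathrm{cost}(R_i)$ with the two sums in (8). All errors are measured as in (7).

*Light columns.* Here $\|w_j\|<\rho\theta_j$. Round the coordinates of $w_j$ toward zero to obtain $\hat w_j\in\theta_j\mathcal G$, so that $\|\hat w_j-w_j\|\le\theta_j$. By (1), this causes an error $O(\gamma\Lambda'+\gamma^{-q}\beta)=O(\gamma\Lambda')$. Put $\hat w_j=0$ for heavy columns. Then (1) gives
$$|g_j(R_{ij}-\hat w_j\!\cdot x)-g_j(R_{ij})|\le\gamma g_j(R_{ij})+B\nu_j ,$$
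so clipping causes an error of at most $\gamma$.

For fixed $i$ and $j$, a superlevel set in $x$ of the clipped term is empty, everything, or a union of two half-spaces. Since $2t\ge d$ half-spaces of $\mathbb R^d$ generate at most $(2et/d)^d$ patterns, these functions of $j$, indexed by $x$, have pseudo-dimension $O(d)$. By (F2), the choice $v_a=\hat w_{j_a}/\theta_{j_a}$ has expected sampling error $O(B\sqrt{d/s})$.

*Heavy columns.* By (1), their contribution equals
$$\Phi(x)=\sum_{j\text{ heavy}}g_j(-w_j\!\cdot x)$$
up to an error $O(\gamma\Lambda'+\gamma^{-q}\beta)$. This function does not depend on $i$.

For each heavy $j$ and each sign $\varsigma$, push the Stieltjes measure of $\lambda\mapsto g_j(\varsigma\lambda)$ on $(0,\infty)$ forward by $\lambda\mapsto-\varsigma w_j/\lambda$. The sum $\mu$ of these measures satisfies $\Phi(x)=\mu\{v:v\cdot x>1\}$. By (9),
$$\mu\{\|v\|>1\}\le2\Lambda',\qquad\mu\{\|v\|>\rho\}\le2\beta^2.$$
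Restrict $\mu$ to $1<\|v\|\le\rho$, which changes $\Phi$ on $\mathbb B$ by at most $2\beta^2$. Then round each $v$ toward zero to $\mathcal G$. This changes $\Phi(x)$ by at most
$$\mu\{1-\gamma<v\cdot x\le1+\gamma\}=\Phi\big(\tfrac x{1-\gamma}\big)-\Phi\big(\tfrac x{1+\gamma}\big)=O(\gamma\Lambda').$$
Add an atom at $0$ so that the total mass is $2\Lambda'$. By (F2) for half-spaces, some $v'_1,\dots,v'_s\in\mathcal G$ reproduce this measure with error $O(\Lambda'\sqrt{d/s})$.

With our choice of $\gamma$ and $s$, the errors sum to at most $\varepsilon$. ∎

The rows of a block occupy about $\log n$ scales, and each scale needs its own coordinates. Guessing these independently would take quasi-polynomial time. We instead describe each coordinate system relative to the previous one, so that the description lengths telescope.

**Proposition 4.** *Under Assumption 1, an $\varepsilon$-list can be drawn in $\Gamma^{\mathrm{poly}(k/\varepsilon)}$ operations.*

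*Proof.* Fix $H,W,Z^*$ as in Definition 6. By (1), $\Delta^*=UH+Z^*W$ has cost $O(1)$. We may assume that the nonzero columns of $U$ are orthonormal, and that the rows of $H$ matching zero columns vanish. Let $u_i$ be the rows of $U$ and let $d=2k$. Define levels
$$\tau_t=2^t/n,\qquad -c\le t\le J=\lceil\log_2n\rceil+2c,$$
where the integer $c=O(\log(2k/\varepsilon))$ is fixed in Step 4.

*Step 1: coordinates.* For the analysis, rescale the columns so that $\bar g_j(1)=\tau_{-c}/n'$. Then $\bar g_j(\Gamma^a)\ge2^{a-1-c}$ for integers $a\ge1$, and hence $\|\Delta^*\|_F\le D:=\Gamma^{c+C}$.

Let the rows of $W_1$ be an orthonormal basis of the row space of $W$, padded with zeros. Put $W_0=H(I-W_1^\top W_1)/D$, and stack $W_0$ over $W_1$ to form $L$. Since $\|W_0\|_F\le\|\Delta^*\|_F/D$ and the two row spaces are orthogonal, $\|L\|\le1$.

Consider the known affine spaces $\mathcal A_i=\{(Du_i,y):y\in\mathbb R^k\}$. The vectors $xL$ with $x\in\mathcal A_i$ are exactly the vectors $u_iH+zW$, and $z$ can be taken to be a linear function of $x$ that does not depend on $i$. It thus suffices to find good points $x_i\in\mathcal A_i$ and to output the column space of the matrix with rows $x_i$. We also have $\Delta^*_i=x_i^*L$ for some $x_i^*\in\mathcal A_i$ with $\|x^*_i\|\le2D$.

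*Step 2: a chain of ellipsoids.* The compact sets
$$\mathcal K_t=\{x\in2D\mathbb B:\mathrm{cost}(xL)\le\tau_t\}$$
increase with $t$ and contain $\mathbb B$. Let $M_t$ maximize $|\det|$ among $d\times d$ matrices with rows in $\mathcal K_t$, and put $M_{-c-1}=\hat M_{-c-1}=I$. By Cramer's rule, $\|xM_t^{-1}\|_\infty\le1$ on $\mathcal K_t$. Hence $\|M_{t'}M_t^{-1}\|\le d$ for $t'\le t$.

Let $T_t$ be $M_t\hat M_{t-1}^{-1}$ with its entries rounded to multiples of $1/(3d^2)$, and let $\hat M_t=T_t\hat M_{t-1}$. By induction,
$$\|\hat M_tM_t^{-1}-I\|\le\tfrac1{3d}\|\hat M_{t-1}M_{t-1}^{-1}\|\,\|M_{t-1}M_t^{-1}\|\le\tfrac12 .$$
Therefore $\|\hat M_{t'}\hat M_t^{-1}\|\le3d$ for $t'\le t$. In particular, all singular values of $T_t$ are at least $1/(3d)$, so $\max(1,\|T_t\|)\le(3d)^d|\det T_t|$. The determinants telescope, and $|\det\hat M_J|\le(3D)^d$. This gives
$$\prod_t\max(1,\|T_t\|)\le(3d)^{d(J+c+1)}(3D)^d=\Gamma^{\mathrm{poly}(k/\varepsilon)}.\tag{10}$$

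A sequence of such rounded matrices satisfying (10) has a description of $O(d^2\sum_t\log(2d(1+\|T_t\|)))=\mathrm{poly}(k/\varepsilon)\log\Gamma$ bits. The algorithm tries all of them, and we follow the correct one.

The known ellipsoids $\mathcal E_t=2\sqrt d\,\mathbb B\hat M_t$ satisfy
$$\mathcal K_t\subseteq\mathcal E_t,\qquad\mathcal E_{t'}\subseteq3d\,\mathcal E_t\ \ (t'\le t),\qquad\mathrm{cost}(xL)\le\Lambda\tau_t\ \text{ on }3d\,\mathcal E_t.\tag{11}$$
The last property follows from (2), with $\Lambda=\mathrm{poly}(k)$.

*Step 3: the level of a row.* Let $t(i)$ be the smallest $t\ge0$ such that $\tau_t\ge\mathrm{cost}(R_i)$ and $\mathcal A_i$ meets $\mathcal E_t$. Since $x_i^*\in\mathcal K_t$ as soon as $\tau_t\ge\mathrm{cost}(\Delta_i^*)$,
$$\tau_{t(i)}\le2\max\big(1/n,\mathrm{cost}(R_i),\mathrm{cost}(\Delta_i^*)\big).$$
Thus $\sum_i\tau_{t(i)}=O(1)$, and $t(i)\le J-c$ if $c$ is large enough.

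Write $t=t(i)$. If a point of $\mathcal A_i\cap\mathcal E_t$ fits row $i$ better than $x_i^*$, substitute it for $x_i^*$. Otherwise, (1) and (11) give $\mathrm{cost}(\Delta^*_i)\le C\Lambda\tau_t\le\tau_{t+c_0}$ with $c_0=O(\log 2k)$. In both cases,
$$x_i^*\in\mathcal P_t:=3d\,\mathcal E_{t+c_0}.$$

*Step 4: one surrogate per level.* Apply Lemma 3 to the rows of level $t$, with uniform weights, losses divided by $\tau_t$, and coordinates in which $\mathcal P_t$ is the unit ball. Use the bound $2^{c_0}\Lambda$ and the accuracy $\varepsilon'=\varepsilon^2/C$. The resulting $\eta$ depends only on $k$ and $\varepsilon$, and we fix $c\ge c_0$ with $2^{-c}\Lambda\le\eta$. Condition (6) holds with
$$\rho_t=3d\prod_{t-c<t'\le t+c_0}\max(1,\|T_{t'}\|),$$
because $\rho_t^{-1}\mathcal P_t\subseteq\mathcal E_{t-c}$.

Each $T_{t'}$ occurs in at most $2c$ of these products, so (10) gives $\prod_t\rho_t=\Gamma^{\mathrm{poly}(k/\varepsilon)}$. We can therefore try every combination of one family per level. For each combination, let $x_i$ minimize $\hat F_i$ over a $1/\rho_t$-net of $\mathcal A_i\cap\mathcal P_t$.

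Take the best family at each level. The cost of row $i$ exceeds that of $x_i^*$ by at most $\tau_{t(i)}(2\sup|\hat F_i-F_i|+\varepsilon')$. By (7), the sum of these nonnegative bounds has expectation at most $3\varepsilon'\sum_i\tau_{t(i)}\le\varepsilon^2$. Markov's inequality completes the proof. ∎

## 5 Block update for power losses

Guessing even one ellipsoid to the accuracy used above can take $N^{\Omega(k^2)}$ trials, which is too many for Theorem 2. A single exponent would let us normalize the ellipsoid away, but several exponents cannot be normalized together. We therefore give each exponent its own coordinates and guess the linear relations between them only roughly. The output subspace is made large enough for Proposition 3 to enforce those relations exactly.

**Proposition 5.** *Under Assumption 2, an $\varepsilon$-list of size $2^{\mathrm{poly}(k/\varepsilon)}N^{o(1)}$ can be drawn in $2^{\mathrm{poly}(k/\varepsilon)}N^{1+o(1)}$ operations.*

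*Proof.* Fix $H,W,Z^*$, and let $\Delta^*=UH+Z^*W$ and $u_i$ be as before. Group the columns by their exponents $p_1,\dots,p_r$. In this proof, a subscript $h$ restricts a matrix to group $h$. Rescale the columns so that $\bar g_j(x)=|x|^{p_h}$ in group $h$. Bases are padded with zero vectors, whose coefficients are set to zero.

*Step 1: coordinates for one group.* Let the columns of $U^{(h)}$ be the basis of $\mathrm{col}(U)$ computed by Lemma 2 for the loss $|x|^{p_h}$. Its rows $a_{hi}$ satisfy $\sum_i\|a_{hi}\|^{p_h}\lesssim1$.

Lemma 2 also gives a Euclidean norm on $\mathrm{col}(U)+\mathrm{col}(Z^*)$ that agrees with $\|\cdot\|_{p_h}$ up to $\mathrm{poly}(k)$. Let $\Pi$ be the orthogonal projection onto $\mathrm{col}(U)$ for this norm, and write $\Pi\Delta^*_h=U^{(h)}W_{h0}$. Comparing norms column by column gives $\mathrm{cost}(W_{h0})\lesssim\mathrm{cost}(\Delta_h^*)\lesssim1$.

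Let $W_{h1}$ be the basis of the row space of $W_h$ given by Lemma 2. Since $UH_h=U^{(h)}W_{h0}-(\Pi Z^*)W_h$, for every $z$ we have
$$u_iH_h+zW_h=a_{hi}W_{h0}+y_hW_{h1},$$
where $y_h$ is a fixed linear function of $(z,u_i)$. Lemmas 1 and 2 yield
$$\mathrm{cost}(aW_{h0}+yW_{h1})\lesssim\|(a,y)\|^{p_h},\qquad\|y_h\|^{p_h}\lesssim\mathrm{cost}(u_iH_h+zW_h)+\|a_{hi}\|^{p_h}.\tag{12}$$

Concatenate the $y_h$ into $y=zP+u_iQ\in\mathbb R^{rk}$, and call such vectors *feasible* for row $i$. Let $p(c)$ be the exponent of coordinate $c$, and put $\mathrm{size}(y)=\max_c|y_c|^{p(c)}$. By (12), the vectors $y_i^*$ corresponding to $Z^*$ satisfy $\sum_i\mathrm{size}(y_i^*)\lesssim1$.

*Step 2: few sets of free coordinates.* Use the levels $\tau=2^t/n$ with $0\le t\le\log_2n+C\log(2k)$. Fix a basis matrix of the row space of $P$. At level $\tau$, divide its column $c$ by $\tau^{1/p(c)}$, and let $\beta$ index a maximal minor of largest absolute value.

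The logarithm of each nonzero absolute minor is affine in $\log\tau$. Its slope depends only on how many elements of $\beta$ lie in each group, so there are at most $(k+1)^r$ slopes. The levels thus split into at most $(k+1)^r$ intervals $\sigma$, on each of which one set $\beta$ is optimal.

On an interval $\sigma$, the feasible vectors of row $i$ are
$$y=y_\beta V_\sigma+u_iS_\sigma,\qquad\text{where }\ |(V_\sigma)_{bc}|\le\tau^{1/p(c)-1/p(b)}\ \text{ for all }\tau\in\sigma.\tag{13}$$
Here $y_\beta$ is arbitrary, and the bound is Cramer's rule. The algorithm enumerates the intervals and the sets $\beta$. It also enumerates each entry of $V_\sigma$ to within $\gamma$ times the smallest of its bounds in (13). The number $\gamma=1/\mathrm{poly}(k/\varepsilon)$ is fixed in Step 4.

*Step 3: the offsets.* Let $\chi(x)=\min(x^q,x^{1/q})$, and define the steep losses
$$\varphi_{\sigma c}(x)=\max_{\tau\in\sigma}\ \tau\,\chi\big(|x|/\tau^{1/p(c)}\big).$$
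Applying (13) to $y_i^*$ shows that, for $\tau\in\sigma$,
$$|(u_iS_\sigma)_c|/\tau^{1/p(c)}\le(k+1)\max_b|y^*_{ib}|/\tau^{1/p(b)}.$$
Since $\chi(x)\le x^{p(b)}$ for every $b$, we obtain $\varphi_{\sigma c}((u_iS_\sigma)_c)\le(k+1)^q\,\mathrm{size}(y^*_i)$. Column $c$ of $US_\sigma$ therefore has $\varphi_{\sigma c}$-cost $\lesssim1$.

Compute the basis $(v^{\sigma ca})_a$ of $\mathrm{col}(U)$ given by Lemma 2 for $\varphi_{\sigma c}$. The coefficients of that column in this basis are $\lesssim1$, and the algorithm enumerates them to within $\gamma$. Let $\tau_i$ be the smallest level that is at least
$$\mathrm{cost}(R_i)+\sum_h\|a_{hi}\|^{p_h}+\sum_{\sigma,c,a}\varphi_{\sigma c}(v_i^{\sigma ca}).$$
These quantities sum over $i$ to at most $\mathrm{poly}(k)$. Hence $\tau_i$ exists, and $\sum_i\tau_i\lesssim1$.

For row $i$, use the interval $\sigma\ni\tau_i$, and measure the coordinates of group $h$ in units of $\tau_i^{1/p_h}$. The inequality $\varphi_{\sigma c}(v_i^{\sigma ca})\le\tau_i$ gives $|v_i^{\sigma ca}|\le\tau_i^{1/p(c)}$. In these units:

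- $\|a_{hi}\|\le1$;
- the entries of $V_\sigma$ are at most $1$ in absolute value and are known to within $\gamma$;
- the entries of $u_iS_\sigma$ are $\lesssim1$ in absolute value and are known to within $k\gamma$.

*Step 4: choosing the rows.* By (12), the choice $y_\beta=0$ fits row $i$ with cost $\lesssim\tau_i$. Substitute it for $y_i^*$ if it is better. By (1) and (12), we then have $\mathrm{size}(y_i^*)\lesssim\tau_i$.

In the units of row $i$, it therefore suffices to search for $y_\beta$ in a box of side $\mathrm{poly}(k)$. On this box, the true vector $(a_{hi},y_h)$ and the one computed from the guesses lie in a ball of radius $\Lambda_1=\mathrm{poly}(k)$. They differ by $\lesssim\gamma$.

For each group $h$, apply Lemma 3 to the rows $R_{hi}/\tau_i^{1/p_h}$, with weights proportional to $\tau_i$ and accuracy $\varepsilon'=\varepsilon^2/\mathrm{poly}(k)$. The matrix $L$ is $\Lambda_1$ times the stack of $W_{h0}$ and $W_{h1}$. By (12), condition (6) holds with $\Lambda=\mathrm{poly}(k)$ and $\rho=\mathrm{poly}(k/\varepsilon)$. By homogeneity, the cost of row $i$ is $\tau_i\sum_hF_{hi}$.

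For every combination of one family per group, choose $y_\beta$ on a $\gamma$-grid of the box so as to minimize $\sum_h\hat F_{hi}$ at the guessed vectors. Take $\gamma$ so small that guessing and rounding together move each argument by at most $1/\rho$. The true feasible vector with the chosen $y_\beta$ then exceeds the cost of $y_i^*$ by at most
$$2\tau_i\sum_h\big(\sup|\hat F_{hi}-F_{hi}|+\varepsilon'\big).$$
For the best families, the sum over $i$ has expectation at most $\varepsilon^2$, and Markov's inequality applies.

*Step 5: the subspace.* We cannot compute the true feasible vectors. However, on the rows with $\tau_i\in\sigma$, the corresponding $z_i=(y-u_iQ)P^\dagger$ is one fixed linear function of the known vector $(y_\beta,u_i)$. For each $\sigma$, form the matrix that has the rows $(y_\beta,u_i)$ where $\tau_i\in\sigma$, and zero rows elsewhere. The span of the columns of these matrices contains the columns of $Z$, and its dimension is at most $2k(k+1)^r$.

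There are $2^{\mathrm{poly}(k/\varepsilon)}(\log_2 N)^{\mathrm{poly}(k)}$ guesses, and each takes $2^{\mathrm{poly}(k/\varepsilon)}N(\log_2 N)^{O(1)}$ operations. The inequality $(\log_2N)^a\le2^{a^2+(\log_2\log_2N)^2}$ gives the stated bounds. ∎

## 6 Lower bound for unequal losses

Already for matrices and $1<p<2$, the factor $2^{\mathrm{poly}(k)}$ in Theorem 2 is needed under the small-set expansion and exponential time hypotheses (Ban et al., 2019). We now show that the setting of Theorem 1 is harder.

This section concerns ordinary randomized Turing machines. We assume randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017). Through the linear-size reductions of Papadimitriou and Yannakakis (1991), it yields constants $D,\delta_0,c_1>0$ with the following property. On graphs with $v$ vertices and degree at most $D$, the least number $u^*$ of edges left uncut by a bipartition cannot be estimated to within $\delta_0v$ in time $O(2^{c_1v})$.

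**Theorem 6.** *Under randomized Gap-ETH, there are $\varepsilon,c>0$ such that the following holds for every fixed $k$. No algorithm achieves (5) with probability $0.99$ in time $O(TN^{ck})$ on all instances satisfying Assumption 1. This remains true for $m=2$ and symmetric steep losses with $q=2$.*

*Proof.* We store $k$ vertices at each scale, and give each edge losses that are sensitive only to the scales of its endpoints. Let $\gamma$ be a small constant, and let $K$ be a large integer depending on $\gamma$.

After adding isolated vertices, label the vertices by pairs $(s,a)$ with $1\le s\le J=\lceil v/k\rceil$ and $1\le a\le k$. Give the endpoints of each edge the signs $+1$ and $-1$. Block 1 has $K^s$ rows $z_i$ of *class* $s$, and we write $\alpha_i=K^{-s}$ for them. Block 2 has one row for each of the $E$ edges, of which only one coordinate $y_j$ is used. Let
$$\psi(x)=\min\big(x^2/\gamma,\ |x|,\ \sqrt{2|x|}\big).$$
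For each sign $\varsigma$, create the following relations:

- for each $a$, the residuals $\varsigma\alpha_i-z_{ia}$ with loss $D|x|$;
- the residuals $\varsigma-y_j$ with loss $2|x|$;
- for each $a$, the residuals $\varsigma\alpha_i-z_{ia}y_j$. Their loss is $K^{-s}\psi(K^sx)$ if the endpoint of $j$ with sign $\varsigma$ is $(s,a)$ for some $s$, and $\gamma|x|/(kJ)$ otherwise.

Put $G_0=2DkJ+4E$. We claim that
$$|\mathrm{OPT}-G_0-2u^*|\le6\gamma E.\tag{14}$$

For the upper bound, set $z_{ia}=\pm\alpha_i$ according to an optimal cut, and let $y_j=\pm1$ be the side of the positive endpoint of $j$. The first two kinds of relations cost $G_0$. In the terms with $\psi$, the classes of the endpoints contribute $2$ for an uncut edge and $0$ for a cut edge.

Every other class contributes at most $\psi(2\lambda)/\lambda\le\min(4\lambda/\gamma,2/\sqrt\lambda)$, where $\lambda\ne1$ is the corresponding power of $K$. For large $K$, these contributions sum to at most $\gamma$ per endpoint. The terms with loss $\gamma|x|/(kJ)$ add at most $4\gamma$ per edge.

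For the lower bound, take any point and let $\zeta_{ia}=z_{ia}/\alpha_i$. Write $x'$ for $x$ clipped to $[-1,1]$, and let $e(x)=(|x|-1)_+$. Then
$$\psi(\varsigma-\zeta y)\ge1-\varsigma\zeta'y'-2e(\zeta)-2e(y)-\gamma.\tag{15}$$
Indeed, the right-hand side is negative if $e(\zeta)+e(y)\ge1$. Otherwise $|\zeta y-\zeta'y'|\le2e(\zeta)+2e(y)$, and we use $\psi(x)\ge\min(|x|,2)-\gamma$.

The first two kinds of relations cost $G_0+2D\sum_{i,a}\alpha_ie(\zeta_{ia})+4\sum_je(y_j)$. Average (15) over the class of each endpoint and sum over all endpoints. Since degrees are at most $D$, the terms in $e$ are absorbed, and
$$G\ge G_0+\sum_j\big(2-y'_j(\bar\zeta_{j+}-\bar\zeta_{j-})\big)-2\gamma E.$$
Here $\bar\zeta_{j\pm}\in[-1,1]$ are the class averages of $\zeta'$ at the endpoints of $j$. The sum is affine in each variable, so it is minimized at a corner of the cube, where it is at least $2u^*$. This proves (14).

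Both $\mathrm{OPT}$ and $G(0)$ are $O(v)$. With small constants $\gamma,\varepsilon$, a large constant $T$ and $Z_{\rm init}=0$, the guarantee (5) therefore estimates $u^*$ to within $\delta_0v$. Since $N\le K^Jv^{O(1)}$, the time used is $K^{c(v+k)}v^{O(k)}$. This is a contradiction if $c<c_1/\log_2K$. ∎

## 7 Applications

### 7.1 Robust tensor decomposition

For one tensor and one loss, a least-squares initialization removes the additive term in (5).

**Corollary 1.** *Consider CP, Tucker, tensor train or tensor ring fitting of a tensor of fixed order, with ranks at most $k$, one loss, and $\mathrm{OPT}>0$. With probability $0.99$, one can compute a decomposition with the prescribed ranks and value at most $(1+\varepsilon)\mathrm{OPT}$. This takes $2^{\mathrm{poly}(k/\varepsilon)}N^{1+o(1)}$ operations for a power loss, and $N^{\mathrm{poly}(k/\varepsilon)}$ for any steep loss.*

*Proof.* Every unfolding of a model tensor $B$ along a single mode has rank at most $k^2$. Let $P$ project each of the $m$ modes on the top $k^2$ singular vectors of the corresponding unfolding of $A$, as in De Lathauwer et al. (2000). Then $\|A-PA\|_F^2\le m\|A-B\|_F^2$. Moreover, $PB$ is a model tensor, and $\|A-PB\|_F^2\le(m+1)\|A-B\|_F^2$.

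With the factors restricted to these subspaces, the squared error is a polynomial in $\mathrm{poly}(k)$ variables. Its infimum is positive because $\mathrm{OPT}>0$. By (F1), we can find a tensor $B_0$ within a factor $2$ of this infimum. For every $B$,
$$\|A-B_0\|_\infty\le\sqrt{2(m+1)N}\,\|A-B\|_\infty .$$
Hence $\mathrm{cost}(A-B_0)\le N^{O(1)}\mathrm{OPT}$. Apply Theorem 1 or 2 from $B_0$, with accuracy $\varepsilon/2$ and $T=O(\log(N/\varepsilon))$. ∎

The corollary does not require the optimum to be attained. If $\mathrm{OPT}=0$, an exact fit need not exist, and (5) gives an error that decays geometrically with $T$.

### 7.2 Heterogeneous data

Theorem 2 applies to Example 4 with any finite set of positive exponents, including the nonconvex range $p<1$. The running time does not depend on the relative weights of the arrays. Theorem 1 applies to Example 5, where each feature may have its own weight and its own Huber threshold, exponent or quantile level, subject to common bounds $q$ and $\kappa$.

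### 7.3 Slowly growing losses

The Cauchy and Tukey functions grow too slowly for Assumption 1. Normalize such a function so that $g(x)\le x^2$, and let $0<\eta\le1$. Then $g(x)+\eta x^2$ is a loss with $q=2$ and $\Gamma=\sqrt{2N/\eta}$. Theorem 1 approximates this penalized objective with $(N/\eta)^{\mathrm{poly}(k/\varepsilon)}$ operations per iteration. This is polynomial for any inverse-polynomial $\eta$. We make no claim for $\eta=0$.

## 8 Conclusions

Fully observed multiaffine models with a fixed number of factors can be fitted to within any constant factor above the global optimum, with no increase in rank, under a broad class of losses. The running time is fixed-parameter for power losses with a fixed number of exponents. For general feature-dependent losses it is polynomial, and Gap-ETH forces the degree to grow with $k$.

The polynomials in $k/\varepsilon$ are large and depend on the number of factors, so the results concern tractability and do not yet give a practical solver. It remains open whether a single Huber loss admits a fixed-parameter scheme, and whether polynomial time is possible for tensors of unbounded order under non-quadratic losses.

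## References

E. Acar, T. G. Kolda, and D. M. Dunlavy. All-at-once optimization for coupled matrix and tensor factorizations. arXiv:1105.3422, 2011.

P. Anderson, A. Bakshi, and S. B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.

S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.*, 58, 1999.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

S. Basu, R. Pollack, and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM*, 43, 1996.

A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

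J.-S. Brouillon, F. Dörfler, and G. Ferrari-Trecate. Maximum likelihood inference for high-dimensional problems with multiaffine variable relations. arXiv preprint, 2024.

V. Cohen-Addad, C. Fan, S. Ghoshal, E. Lee, A. de Mesmay, A. Newman, and T. C. Wang. A PTAS for $\ell_0$-low rank approximation: Solving dense CSPs over reals. *SODA*, 2024.

L. De Lathauwer, B. De Moor, and J. Vandewalle. A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.*, 21, 2000.

I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

A. Jambulapati, J. R. Lee, Y. P. Liu, and A. Sidford. Sparsifying generalized linear models. *STOC*, 2024.

A. V. Mahankali and D. P. Woodruff. Optimal $\ell_1$ column subset selection and a fast PTAS for low rank approximation. *SODA*, 2021.

A. V. Mahankali, D. P. Woodruff, and Z. Zhang. Near-linear time and fixed-parameter tractable algorithms for tensor decompositions. *ITCS*, 2024.

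P. Manurangsi and P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.

C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 43, 1991.

A. P. Singh and G. J. Gordon. Relational learning via collective matrix factorization. *KDD*, 2008.

Z. Song, D. P. Woodruff, and P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. *STOC*, 2017.

Z. Song, D. P. Woodruff, and P. Zhong. Relative error tensor low rank approximation. *SODA*, 2019a.

Z. Song, D. P. Woodruff, and P. Zhong. Towards a zero-one law for column subset selection. *NeurIPS*, 2019b.

M. Udell, C. Horn, R. Zadeh, and S. Boyd. Generalized low rank models. *Found. Trends Mach. Learn.*, 9, 2016.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

D. P. Woodruff and T. Yasuda. New subset selection algorithms for low rank approximation: Offline and online. *STOC*, 2023.
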